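# The Price of Not Knowing the Worst Generalized Scenario: Second-Order Optimal Fixed-Width Intervals for the Largest Normal Mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coherent risk measure built from finitely many generalized scenarios is the largest of several expected losses. A clairvoyant who knew the worst scenario and its variance could obtain a confidence interval of width $L$ by simulating that scenario alone. We determine how much more it costs not to be clairvoyant. Outputs are jointly normal, the number of scenarios and the error probabilities are fixed, and $L\to0$. Each replication evaluates an adaptively chosen set of scenarios with common random numbers, and the covariance matrix may be unknown.

We construct a procedure that has the nominal coverage at every configuration and every width. When the worst scenario is unique, its expected cost exceeds the clairvoyant's by at most $(C+o(1))\log(1/L^2)$, where $C$ is the value of a convex program. Under a mild condition on the error probabilities, $C$ is locally minimax among valid procedures whose excess cost is subpolynomial, locally uniformly away from ties. Under the same condition, an excess of order $L^{-2}$ is unavoidable near a tie. The constant $C$ is the cost of screening minus the worth of the screening data for estimation. With common random numbers and unknown covariance, it can be an arbitrarily small fraction of the corresponding constant from bandit theory.

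# CHAPTER 1
# Introduction

A risk manager who specifies $k$ generalized scenarios must report only one number, but does not know which scenario produces it. The coherent risk measure (Artzner et al., 1999) of a discounted loss $X$ is

$$\rho(X)=\max_{i=1,\dots,k}\mu_i,\qquad \mu_i=\mathrm E_{\mathbf P_i}[X]. \tag{1.1}$$

As in ranking and selection, we call the scenarios "systems," and we call the one with the largest mean "best." Its index is written $*$.

Chen and Dudewicz (1976) gave a fixed-width confidence interval for (1.1) that estimates all $k$ means precisely. Lesnevski (2006) reduced the cost greatly by screening, common random numbers (CRN), control variates and restarting. He compared his procedures with a *clairvoyant* procedure that is told which systems are best, and in experiments they often came close to it. This raises the question of how close any valid procedure can come. Spending a fixed share of the error probability on screening inflates the final sample size by a fixed factor, so it leaves an excess cost of order $L^{-2}$ for an interval of width $L$.

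*We show that, for normal outputs and a unique best system, the optimal excess cost is logarithmic in $1/L$, and we find its exact coefficient.* The optimal expected cost is

$$\frac{(z_a+z_b)^2\sigma_*^2}{L^2}+\bigl(C+o(1)\bigr)\log\frac1{L^2}, \tag{1.2}$$

where $z_a,z_b$ are the normal quantiles for the two confidence limits. The first term is the clairvoyant's cost. Optimality is in a local minimax sense, among procedures whose excess is subpolynomial away from ties, and it needs a mild condition on the error probabilities. Theorems 3.3.1 and 4.1.1 give the precise statements. Coverage is guaranteed in finite samples, including at ties.

For a single normal mean, Stein and Wald (1947) proved that a fixed sample size is optimal when the variance is known. Simons (1968) showed that not knowing the variance costs only a bounded number of observations. For the largest of several independent means, Osogami et al. (2025) obtained first-order optimality as the error probability tends to zero at fixed width. At fixed confidence, Aronow et al. (2026) resolved the gap-entropy conjecture, which concerns the cost of *identifying* the best system up to constant factors. Neither kind of result determines the second term of (1.2).

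Under independent sampling, $C$ turns out to be the coefficient for pulls of inferior arms found by Lai and Robbins (1985) and Burnetas and Katehakis (1996). Related constants appear in identification with minimal regret (Yang et al., 2024). One might expect that under CRN it would be the coefficient of Graves and Lai (1997) for dependent arms, but this is false. An inferior system that is correlated with the best one carries information about the best mean. Part of the effort spent on rejecting it can be recovered during estimation, and the optimal design exploits this.

Chapter 2 sets out the model and defines $C$. Chapter 3 describes the procedure. Chapter 4 gives the lower bounds and examines the effect of CRN. The algorithms are in Appendix A and the proofs are in Appendix B.

# CHAPTER 2
# A Framework for Comparison with the Clairvoyant

## 2.1. Procedures and Their Cost

Fix $k\ge2$ and $\alpha_a,\alpha_b\in(0,1/2)$. The replications $X_1,X_2,\dots$ are independent $\mathcal N(\mu,\Sigma)$ vectors in $\mathbb R^k$. The configuration $\theta=(\mu,\Sigma)$ ranges over a set $\Theta$ in which $\mu$ is arbitrary and $\Sigma$ is positive definite. We treat three models together:

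- the *known model*, in which $\Sigma$ is a given matrix;
- the *independent model*, in which $\Sigma$ is an unknown diagonal matrix;
- the *unknown model*, in which $\Sigma$ is unrestricted.

Before replication $j$, a procedure chooses a nonempty set $S_j\subseteq\{1,\dots,k\}$, using past data and possibly randomization. It observes the coordinates of $X_j$ in $S_j$ and pays $|S_j|$. It stops almost surely and reports an interval $[\ell,\ell+L]$. It is *valid* if, for every $\theta\in\Theta$,

$$\Pr\nolimits_\theta\{\max_i\mu_i<\ell\}\le\alpha_a,\qquad \Pr\nolimits_\theta\{\max_i\mu_i>\ell+L\}\le\alpha_b. \tag{2.1}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. Put

$$z_a=\Phi^{-1}(1-\alpha_a),\quad z_b=\Phi^{-1}(1-\alpha_b),\quad c=z_a+z_b,\quad T=\log(1/L^2).$$

A configuration is *untied* if its best system is unique. Its *gaps* are then $\Delta_i=\mu_*-\mu_i$ for $i\ne*$. With $\sigma_i^2=\Sigma_{ii}$, the *excess cost* is

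$$R_L(\theta)=\mathrm E_\theta\Bigl[\sum_j|S_j|\Bigr]-\frac{c^2\sigma_*^2}{L^2}.$$

## 2.2. The Net Cost of Screening

A *design* $\eta=(\eta_S)$ assigns a nonnegative number of replications to each nonempty set $S$. For untied $\theta$, define

$$M_\theta(\eta)=\sum_S\eta_S\Sigma_S^{-1},\qquad J_\theta(\eta)=\min_{v:\,v_*=1}v^\top M_\theta(\eta)v.$$

Here $\Sigma_S^{-1}$ is the inverse of the submatrix indexed by $S$, padded with zeros. When $M_\theta(\eta)$ is invertible, $1/J_\theta(\eta)$ is the variance of the generalized least-squares estimator of $\mu_*$. Schaden and Ullmann (2020) use this estimator in multifidelity simulation.

The design is thus worth $\sigma_*^2J_\theta(\eta)$ observations of the best system, and its *net cost* is

$$F_\theta(\eta)=\sum_S|S|\eta_S-\sigma_*^2J_\theta(\eta). \tag{2.2}$$

As a maximum of linear functions, $F_\theta$ is positively homogeneous, subadditive and lower semicontinuous. It does not depend on $\eta_{\{*\}}$. Adding replications increases it by at most their cost.

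Take $v^\circ=\Sigma e_*/\sigma_*^2$. Then $\varrho_S^2:=\sigma_*^2\,v^{\circ\top}\Sigma_S^{-1}v^\circ$ is the squared multiple correlation of the best system with the systems in $S$. It equals 1 if $*\in S$ and is smaller otherwise. Hence, for some $a=a(\Sigma)>0$,

$$F_\theta(\eta)\ \ge\ \sum_S\eta_S(|S|-\varrho_S^2)\ \ge\ a\sum_{S\ne\{*\}}\eta_S. \tag{2.3}$$

Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and $D_S(\theta,\theta')$ for the divergence between the laws of the coordinates in $S$ under $\theta$ and $\theta'$. Let

$$\mathcal A_i=\{\theta'\in\Theta:\max_{h\ne i}\mu'_h\ge\mu'_i\},\qquad \mathcal A(\theta)=\{\theta'\in\mathcal A_*:\ \mu'_*=\mu_*,\ \sigma'_*=\sigma_*\}.$$

The configurations in $\mathcal A(\theta)$ are those rivals of $\theta$ that cannot be ruled out by simulating system $*$ alone. The constant in (1.2) is

$$\boxed{\,C(\theta)=\inf\Bigl\{F_\theta(\eta):\ \sum_S\eta_SD_S(\theta,\theta')\ge1\ \text{ for all }\theta'\in\mathcal A(\theta)\Bigr\}.} \tag{2.4}$$

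It is positive by (2.3) and finite by Proposition 4.2.1.

# CHAPTER 3
# A Procedure That Reuses Its Screening Data

## 3.1. Phase I: Screening

A pilot sample of size $o(T)$ gives an estimate $\hat\theta$ and a leading system. The procedure solves a version of (2.4) at $\hat\theta$ and runs slightly more than $T$ times the resulting design. This follows the approach to experimental design of Chernoff (1959) and Kiefer and Sacks (1963).

The split likelihood-ratio test of Wasserman et al. (2020) then tries to confirm, with error probability $L^2$, that the leader is best. If the test fails, ordinary pairwise screening is applied to about $T^2$ new replications.

## 3.2. Phase II: Estimation

If one system survives, it is simulated in three batches, in the manner of Hall (1981). When the survivor is the pilot's leader, the least-squares estimate from Phase I is included in the final average. The number of new observations is reduced by the estimated worth of that estimate.

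If several systems survive, the standard two-stage procedure is applied to them. Dividing the error probability between these two routes would cost order $L^{-2}$. We avoid this by a conditional-error argument, an idea from adaptive clinical trials (Müller and Schäfer, 2001). Each route may then use almost all of the error allowance.

## 3.3. Validity and Cost

**Theorem 3.3.1.** *In each of the three models, Algorithm A.2 has the following properties.*

*(a) It is valid for every $L>0$.*

*(b) For every untied $\theta$ and every $\epsilon>0$, there is a neighborhood $V$ of $\theta$ in $\Theta$ such that*

$$\limsup_{L\to0}\ \sup_{\tilde\theta\in V}\frac{R_L(\tilde\theta)}{T}\le C(\theta)+\epsilon.$$

*(c) As $L\to0$, its expected cost is $O(L^{-2})$ uniformly on compact subsets of $\Theta$. If the set $B$ of best systems has at least two elements, the expected cost is*

$$(1+o(1))\,\frac{\bigl(\Phi^{-1}(1-\alpha_a/|B|)+z_b\bigr)^2}{L^2}\sum_{i\in B}\sigma_i^2 .$$

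The last expression is the cost of the standard procedure applied to $B$ alone with known variances. So at ties the procedure also matches Lesnevski's clairvoyant to first order.

# CHAPTER 4
# Optimality of the Procedure

## 4.1. Lower Bounds

The lower bounds assume that

$$\frac{2}{\phi(\min\{z_a,z_b\})}>z_a+z_b+\frac{2\alpha_a}{\phi(z_a)}+\frac{2\alpha_b}{\phi(z_b)}. \tag{4.1}$$

This holds whenever $\alpha_a=\alpha_b$, and whenever both lie in $[10^{-15},0.1]$. Its role is to ensure that occasionally guessing, without simulating, is not a profitable use of the larger error allowance.

**Theorem 4.1.1.** *Assume (4.1). In any of the three models, consider a family of valid procedures indexed by $L$. Fix $\theta=(\mu,\Sigma)$ and a neighborhood $U$ of $\mu$. Let $R_L(U)$ be the supremum of $R_L(\tilde\mu,\Sigma)$ over untied $\tilde\mu\in U$.*

*(a) Suppose that $\theta$ is untied. Suppose also that, for some $p\in[0,1)$,*

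$$\sup_{\mu'\in K}R_L(\mu',\Sigma')\le L^{-2p-o(1)} \tag{4.2}$$

*for every $\Sigma'$ in the model and every compact set $K$ of untied mean vectors. Then*

$$\liminf_{L\to0}\frac{R_L(U)}{T}\ge(1-p)\,C(\theta).$$

*(b) If $\theta$ is tied, then $\liminf_{L\to0}L^2R_L(U)>0$.*

Algorithm A.2 satisfies (4.2) with $p=0$, so its constant is optimal in that class. A procedure that improves on the constant throughout a neighborhood must pay a polynomial excess elsewhere. Near a tie, the order $L^{-2}$ in Theorem 3.3.1(c) cannot be improved.

The main tool is Lemma B.3.2, a local, multiparameter form of the Stein–Wald theorem for adaptive designs. Its remainder is bounded as $L\to0$, which allows the logarithmic term to be separated from a leading term of order $L^{-2}$.

## 4.2. The Effect of Common Random Numbers

Let $\tau_i^2$ be the residual variance in the regression of system $i$ on the best system.

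**Proposition 4.2.1.** *Let $\theta$ be untied.*

*(a) In the independent model,*
$$C(\theta)=\sum_{i\ne*}\frac{2}{\log(1+\Delta_i^2/\sigma_i^2)}.$$

*(b) In the known model, $C(\theta)\le\sum_{i\ne*}2\tau_i^2/\Delta_i^2$. Equality holds if the inferior systems are conditionally independent given the best one, in particular if $k=2$ or $\Sigma$ is diagonal.*

*(c) In the unknown model,*

$$C(\theta)\le\sum_{i\ne*}\min\left\{\frac{2}{\log(1+\Delta_i^2/\tau_i^2)},\ \frac{4\,\tau_i/\sigma_i}{\log(1+\Delta_i^2/\sigma_i^2)}\right\}. \tag{4.3}$$

*For $k=2$, the first entry of the minimum is the least number of evaluations of the inferior system in any design feasible for (2.4).*

These bounds involve residual variances, whereas pairwise screening depends on variances of differences. Since $\tau_i\le\sigma_i$, parts (a) and (c) show that CRN never increase the optimal constant. This holds even if the correlations are negative and have to be learned.

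For $k=2$, the first entry in (4.3) is the Graves–Lai coefficient. As the correlation tends to $\pm1$ with the marginal laws fixed, it decreases only like $1/\log(1/\tau_i)$. The second entry decreases like $\tau_i$, so the ratio of $C(\theta)$ to the Graves–Lai coefficient tends to zero.

The design behind the second entry mostly simulates the *inferior* system by itself. These replications reject it. A few paired replications then convert them into information about the best mean.

## 4.3. Conclusions

Under normal theory, with a unique worst scenario, the other scenarios add only a logarithmic number of evaluations to the cost of a fixed-width interval. The optimal coefficient is given by (2.4), and it is attained without giving up finite-sample coverage.

The cost results are asymptotic with $k$ fixed. Algorithm A.2 is designed for proof: it uses all subsets of systems, and its remainder terms decay slowly. We do not treat external control variates, non-normal outputs, or procedures that return to a replication after seeing part of it. At ties we determine the order of the excess cost but not its optimal constant.

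# APPENDIX A
# Algorithms

## A.1. The Standard Algorithm

The inputs are a set $I$ of systems, an integer $\nu\ge1$, and error bounds $\beta_a,\beta_b\in(0,1/2)$. Let $t_a=t_{\nu,1-\beta_a/|I|}$ and $t_b=t_{\nu,1-\beta_b}$ be Student quantiles.

Simulate each $i\in I$ alone $\nu+1$ times and compute its sample variance $s_i^2$. Bring its sample size to $\max\{\nu+1,\lceil(t_a+t_b)^2s_i^2/L^2\rceil\}$, and report

$$\ell=\max_{i\in I}\bar X_i-\frac{Lt_a}{t_a+t_b}.$$

As an interval for $\max_{i\in I}\mu_i$, this has error probabilities at most $\beta_a$ and $\beta_b$ (Lesnevski, 2006, Proposition B.2.1).

## A.2. An Algorithm That Reuses Its Screening Data

The constant $L_0<1$ depends only on $k,\alpha_a,\alpha_b$. It is taken small enough for the inequalities in Section B.1 to hold. Every step uses new replications.

(1) PARAMETERS. If $L\ge L_0$, run Algorithm A.1 on all systems with $\nu=1$ and bounds $\alpha_a,\alpha_b$, and stop. Otherwise set

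$$m_0=\lceil T^{2/3}\rceil,\qquad \nu=\lceil1/L\rceil,\qquad s=T^{7/8}.$$

Put $z'_a=\Phi^{-1}(1-\alpha_a+3L^2)$, define $z'_b$ likewise, and put $c'=z'_a+z'_b$.

(2) PILOT. Simulate all systems together $m_0$ times. Let $\hat\mu$ be the sample mean. According to the model, let $\hat\Sigma$ be the known matrix, the diagonal of the sample covariance, or the sample covariance. Put $\hat\theta=(\hat\mu,\hat\Sigma)$, and let $\hat\imath$ be its best system.

(3) DESIGN. Consider designs whose coordinates are multiples of $1/T$ in $[0,T^{1/8}]$ and which satisfy

$$\sum_S\eta_SD_S(\hat\theta,\theta')\ge1\quad\text{for all }\theta'\in\mathcal A_{\hat\imath}.$$

Choose one that minimizes $F_{\hat\theta}$. If there is none, take $\eta=0$. Simulate each set $S$ exactly

$$n_S=\lceil(1+T^{-1/16})T\eta_S\rceil+m_0$$

times, and write $\mathbf n=(n_S)$.

(4) CREDIT. From the data of Step 3, compute the generalized least-squares estimate $\tilde\mu$ of $\mu_{\hat\imath}$, with weights based on $\hat\Sigma$. Set $m_{\hat\imath}=\hat\sigma_{\hat\imath}^2J_{\hat\theta}(\mathbf n)$, and $m_i=0$ for the other systems $i$.

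(5) TEST. Let $\mathcal L$ be the log-likelihood of the data of Step 3. If

$$\mathcal L(\hat\theta)-\sup_{\theta'\in\mathcal A_{\hat\imath}}\mathcal L(\theta')\ge T,$$

set $I=\{\hat\imath\}$ and skip Step 6.

(6) BACKUP SCREENING. Simulate all systems together $\lceil T^2\rceil$ times. Let $I$ consist of those $i$ for which no one-sided paired $t$ test of $\mu_i\ge\mu_h$, $h\ne i$, rejects at level $L^2/k$. This set contains the system with the largest sample mean.

(7) SEVERAL SURVIVORS. If $|I|\ge2$, run Algorithm A.1 on $I$ with $\nu$ and bounds $(1-1/T)\alpha_a$, $(1-1/T)\alpha_b$, and stop.

(8) ONE SURVIVOR. If $I=\{i\}$, simulate system $i$ alone in three batches.

- Take $N_1=\nu+1$ observations. Let $\hat n_1$ be $(c'/L)^2$ times their sample variance.
- Take $N_2=\lceil\hat n_1/2\rceil+1$ more. Let $\hat n_2$ be $(c'/L)^2$ times the sample variance of this second batch.
- Bring the total to $N=\max\{N_1+N_2,\lceil\hat n_2+s-m_i\rceil\}$.

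With $\bar X$ the mean of these $N$ observations, report

$$\ell=\frac{N\bar X+m_i\tilde\mu}{N+m_i}-\frac{Lz'_a}{c'}.$$

# APPENDIX B
# Proofs

The letter $A$ denotes a finite positive constant that may change from line to line and never depends on $L$.

## B.1. Validity of the Procedure

*Proof of Theorem 3.3.1(a).* We may assume $L<L_0$. In this proof, constants depend only on $k,\alpha_a,\alpha_b$. Fix any $\theta$ and any system $*$ with the largest mean. We treat the lower limit, writing $\alpha=\alpha_a$ and $z'=z'_a$. The upper limit is symmetric.

**Screening errors.** If $\hat\imath\ne*$, then $\theta\in\mathcal A_{\hat\imath}$. Given the pilot, $\exp(\mathcal L(\hat\theta)-\mathcal L(\theta))$ has mean 1. By Markov's inequality, Step 5 selects a system other than $*$ with probability at most $e^{-T}=L^2$. Step 6 discards $*$ with probability at most $L^2$. Thus

$$\Pr\{*\notin I\}\le2L^2. \tag{B.1}$$

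**The reused estimate.** Write $m=m_*$. Using the vector $v^\circ$ associated with $\hat\theta$ gives

$$m\le\sum_Sn_S\le AT^{9/8}\le T^2.$$

Given the pilot, $\tilde\mu=\mu_{\hat\imath}+\sqrt{V_0}\,Z_0$ for some variance $V_0$ and a standard normal $Z_0$.

Let $\Gamma$ be the ratio of the largest to the smallest eigenvalue of $\Xi=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. We have $V_0\le1/(\lambda_{\min}(\Xi)J_{\hat\theta}(\mathbf n))$ and $\hat\sigma_*^2\le\lambda_{\max}(\Xi)\sigma_*^2$. Therefore

$$\gamma:=mV_0/\sigma_*^2\le\Gamma .$$

The law of $\Gamma$ does not depend on $\theta$, and

$$\mathrm E(\Gamma-1)^q\le Am_0^{-q/2}\qquad(1\le q\le24). \tag{B.2}$$

To see this, apply the Cauchy–Schwarz inequality to $\Gamma-1\le2\|\Xi-\mathrm{Id}\|\operatorname{tr}\Xi^{-1}$. The entries of $\Xi-\mathrm{Id}$ are zero or centered sample averages. The diagonal entries of $\Xi^{-1}$ are 1 or scaled inverse chi-squared variables, whose moments of fixed order are bounded for large $m_0$.

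It follows that the event $G=\{\Gamma\le L^{-1/8},\ |Z_0|\le T\}$ has probability at least $1-L^2$.

**The one-survivor route.** Define Step 8 for system $*$ on a reserved stream of observations, whether or not the algorithm uses it. Put $n=(c'\sigma_*/L)^2$. Then

$$\mathrm E\hat n_2=n,\qquad \operatorname{Var}\hat n_2=2n^2\,\mathrm E\frac1{N_2-1}\le4n^2\,\mathrm E\frac1{\hat n_1}\le8n. \tag{B.3}$$

Normal batch means are independent of batch variances. Hence $Z_1=\sqrt N(\bar X-\mu_*)/\sigma_*$ is standard normal, and it is independent of $\hat n_1$, $\hat n_2$ and the Phase I data taken together. The standardized error of the final average is

$$Z=\omega Z_0+\sqrt{1-\omega^2}\,Z_1,\qquad \omega^2=\frac{m\gamma}{N+m\gamma}.$$

Given the pilot and $\hat n_1,\hat n_2$, the variable $Z$ is standard normal, and the average has variance $\sigma_*^2/N_e$, where

$$N_e=\frac{(N+m)^2}{N+m\gamma}\ge N+m-m(\Gamma-1)\ge\hat n_2+s-m(\Gamma-1).$$

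This route errs exactly when $Z>z'\sqrt{N_e/n}$. Define

$$x=\begin{cases}\bigl(\hat n_2+s-m(\Gamma-1)\bigr)/n,&n\ge L^{-1/2},\\ 1,&n<L^{-1/2},\end{cases}\qquad E=\{Z>z'\sqrt{x_+}\}.$$

In the second case, $N_e\ge L^{-1}-T^2L^{-1/8}\ge n$ on $G$. So in both cases, on $G$, an error of this route implies $E$.

We claim that

$$\Pr(E)\le\alpha-3L^2. \tag{B.4}$$

In the second case this is an equality. In the first, $f(y)=\bar\Phi(z'\sqrt{y_+})$ is bounded, is smooth near 1, and has $f'(1)\le-1/A$. Therefore

$$f(y)\le f(1)+f'(1)(y-1)+A(y-1)^2\quad\text{for all real }y.$$

By (B.2), $m(\Gamma-1)$ has root mean square $O(T^{19/24})=o(s)$. With (B.3), this gives $\mathrm E(x-1)\ge s/(2n)$ and $\mathrm E(x-1)^2\le A/n$. Thus $\Pr(E)=\mathrm Ef(x)\le f(1)$ once $s$ exceeds a constant, which proves (B.4).

**Combining the routes.** Condition on Phase I data for which $G$ holds. Since $N\ge1/L$, both $\omega$ and $|\omega Z_0|$ are at most $L^{1/4}$. By (B.3) and Chebyshev's inequality, $x\le1+L^{1/8}$ except with conditional probability $AL^{1/4}$. Hence, on $G$,

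$$\Pr(E\mid\text{Phase I})\ge\bar\Phi(z'+AL^{1/8})-AL^{1/4}\ge(1-1/T)\alpha .$$

When $*\in I$, the right side bounds the conditional error probability of Step 7. So on $G\cap\{*\in I\}$, whichever route is taken, the conditional error probability is at most $\Pr(E\mid\text{Phase I})$. By (B.1) and (B.4), the total error probability is at most $2L^2+L^2+\Pr(E)\le\alpha$. ∎

## B.2. Cost of the Procedure

**Lemma B.2.1.** *Let $P_1,P_2$ belong to a fixed compact set of nondegenerate normal laws on $\mathbb R^d$, and let their means and covariances differ by at most $\xi$. Then, for every nondegenerate normal law $Q$,*

$$D(P_1\|Q)\ge(1-A\xi)D(P_2\|Q)-A\xi,$$

*where $A$ depends only on the compact set.*

*Proof.* Write the negative log-density of $Q$ as $\psi+b$, where $\psi(y)=\frac12(y-\mu_Q)^\top\Sigma_Q^{-1}(y-\mu_Q)$ and $b$ is constant. The second-moment matrix of the vector $(y,1)$ under $P_1$ dominates $1-\epsilon$ times that under $P_2$, with $\epsilon=A\xi$. The entropies $h_1,h_2$ differ by at most $A\xi$. Thus

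$$D(P_1\|Q)\ge(1-\epsilon)\mathrm E_{P_2}\psi+b-h_2-A\xi .$$

Let $Q'$ be $Q$ with its covariance doubled. The first three terms on the right equal

$$(1-2\epsilon)D(P_2\|Q)+2\epsilon D(P_2\|Q')-\epsilon d\log2,$$

and $D(P_2\|Q')\ge0$. ∎

**Lemma B.2.2.** *For untied $\theta$ and $\epsilon>0$, there are a design $\eta$ and a neighborhood $V'$ of $\theta$ such that every $\tilde\theta\in V'$ has the same unique best system and satisfies*

$$F_{\tilde\theta}(\eta)\le C(\theta)+\epsilon,\qquad \inf_{\theta'\in\mathcal A_*}\sum_S\eta_SD_S(\tilde\theta,\theta')\ge1.$$

*Proof.* Take a nearly optimal design in (2.4), scale it up slightly, and add a small weight on the full set of systems. We obtain $\eta$ with $F_\theta(\eta)<C(\theta)+\epsilon$ and $M_\theta(\eta)$ invertible. It satisfies the constraints of (2.4) with right side $1+2\zeta$, for some $\zeta\in(0,1)$. None of these properties is lost if we increase $\eta_{\{*\}}$ to a large value $w$.

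Let $\theta'\in\mathcal A_*$. If $D_{\{*\}}(\theta,\theta')\ge2/w$, then $\sum_S\eta_SD_S(\theta,\theta')\ge2$. Otherwise $(\mu'_*,\sigma'_*)$ is within $\xi(w)$ of $(\mu_*,\sigma_*)$, where $\xi(w)\to0$ as $w\to\infty$. Consider the coordinatewise affine map $g$ given by

$$y_*\mapsto\mu_*+\frac{\sigma_*}{\sigma'_*}(y_*-\mu'_*),\qquad y_i\mapsto y_i+\mu_*-\mu'_*\quad(i\ne*).$$

In each model, the image $g\theta'$ belongs to $\mathcal A(\theta)$. Also $g\theta$ is within $A\xi(w)$ of $\theta$, and $D_S(\theta,\theta')=D_S(g\theta,g\theta')$. Apply Lemma B.2.1 to the sets $S\ne\{*\}$, and use $D_{\{*\}}(\theta,g\theta')=0$. For large $w$, uniformly in $\theta'$,

$$\sum_S\eta_SD_S(\theta,\theta')\ge1+\zeta .$$

Fix such a $w$. A second application of Lemma B.2.1, with continuity of $\tilde\theta\mapsto F_{\tilde\theta}(\eta)$, gives $V'$. ∎

*Proof of Theorem 3.3.1(b).* Let $V$ be a compact neighborhood of $\theta$ in the interior of $V'$. All estimates below are uniform over true configurations in $V$.

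**Phase I.** Let $\hat P_S$ be the normal law fitted by unrestricted maximum likelihood to the block $S$ in Step 3. Let $G_1$ be the event that $\hat\theta$ and all the $\hat P_S$ have parameters within $T^{-1/4}$ of their true values. Every sample involved has size at least $T^{2/3}$, so

$$\Pr(G_1^c)\le A\exp(-T^{1/6}/A).$$

On $G_1$, for small $L$, we have $\hat\theta\in V'$ and $\hat\imath=*$. The design of Lemma B.2.2, rounded upward, is eligible in Step 3. So the chosen design is feasible at $\hat\theta$, and

$$\sum_S|S|n_S-m_*=F_{\hat\theta}(\mathbf n)\le\bigl(C(\theta)+\epsilon+o(1)\bigr)T. \tag{B.5}$$

Write $P_{\theta',S}$ for the law of the coordinates in $S$ under $\theta'$. For each $\theta'\in\mathcal A_*$, Lemma B.2.1 gives, on $G_1$,

$$\begin{aligned}\mathcal L(\hat\theta)-\mathcal L(\theta')&=\sum_Sn_S\bigl[D(\hat P_S\|P_{\theta',S})-D(\hat P_S\|P_{\hat\theta,S})\bigr]\\&\ge(1-AT^{-1/4})(1+T^{-1/16})T-AT^{7/8}\ \ge\ T.\end{aligned}$$

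Thus $I=\{*\}$ on $G_1$, and Step 6 is skipped. Phase I always costs $O(T^2)$, so its expected cost on $G_1^c$ is $o(1)$.

The critical value of the tests in Step 6 is $O(\sqrt T)$, while their sample size is $\lceil T^2\rceil$. An inferior system therefore survives that step with probability at most $Ae^{-T^2/A}$. Together with (B.1), this gives

$$\Pr\{I\ne\{*\}\}=O(L^2). \tag{B.6}$$

**Phase II.** Given Phase I, the expected cost of Phase II is always $O(L^{-2})$. By (B.6), the event $I\ne\{*\}$ contributes $O(1)$.

On $I=\{*\}$, we have $n=(c'\sigma_*/L)^2=c^2\sigma_*^2/L^2+O(1)$. For small $L$,

$$(N_1+N_2+m_*-\hat n_2)_+\le\Bigl(\frac{\hat n_1-n}2-\frac n6\Bigr)_++\Bigl(n-\hat n_2-\frac n6\Bigr)_+ .$$

The first term has mean $O(n/\nu^2)=O(1)$, by the fourth moment of a chi-squared variable. The second has mean $O(1)$, by (B.3). Hence

$$\mathrm E[N\mid\text{Phase I}]\le n+s-m_*+O(1).$$

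Combining this with (B.5), and noting that $s$ and the pilot cost are $o(T)$, proves (b). ∎

*Proof of Theorem 3.3.1(c).* On any compact set, Phase I costs $O(T^2)$ and the conditional expected cost of Phase II is $O(L^{-2})$.

A tied configuration belongs to every $\mathcal A_i$, so the test in Step 5 passes with probability at most $L^2$. Step 6 then returns $I=B$ with probability tending to 1. In Step 7, the Student quantiles converge to the stated normal quantiles, and the sample variances converge in mean to $\sigma_i^2$. The initial sample size is $o(L^{-2})$. The formula follows. ∎

## B.3. Lower Bounds

Assume (4.1) throughout this section. Define

$$\lambda_a=\frac{2c}{\phi(z_a)},\qquad \lambda_b=\frac{2c}{\phi(z_b)},\qquad \Lambda=c^2+\lambda_a\alpha_a+\lambda_b\alpha_b .$$

Condition (4.1) says that $\Lambda<\min\{\lambda_a,\lambda_b\}$. Fix $\delta>0$ with

$$(1-\sqrt\delta)\min\{\lambda_a,\lambda_b\}\ge\Lambda+\delta .$$

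**Lemma B.3.1.** *If $u+w>0$, then $(u+w)^2+\lambda_a\bar\Phi(u)+\lambda_b\bar\Phi(w)\ge\Lambda$.*

*Proof.* Let $g(y)$ be the minimum of the left side subject to $u+w=y>0$. The minimizer is the unique solution of $\lambda_a\phi(u)=\lambda_b\phi(w)$, that is, $w-u=d/y$ with $d=z_b^2-z_a^2$. Hence

$$g'(y)=2y-\sqrt{\frac{\lambda_a\lambda_b}{2\pi}}\exp\Bigl(-\frac{y^2}8-\frac{d^2}{8y^2}\Bigr).$$

Also $g(c)=\Lambda$, $g'(c)=0$ and $g(0+)=\min\{\lambda_a,\lambda_b\}>\Lambda$.

The sign of $g'(y)$ is that of $\log y+y^2/8+d^2/(8y^2)$ plus a constant. This is a strictly convex function of $\log y$. So $g$ decreases on at most one interval and increases elsewhere. Since $g(c)<g(0+)$, the critical point $c$ is the right endpoint of that interval, and it is the global minimizer. ∎

Let $\theta$ have all gaps greater than $2r$. Draw $h\in\mathbb R^k$ with density proportional to $(r^2-|h|^2)_+^4$, and run a procedure at $(\mu+h,\Sigma)$. The best system is then still $*$. Write $\overline{\Pr}$ for the joint law of $h$ and the data.

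Let $N_S$ count the replications of $S$, and put $\mathbf N=(N_S)$. Let $\bar{\mathbf N}$ be its mean, and let $\bar R$ be the mean of $R_L(\mu+h,\Sigma)$. We only need the case $\bar R<\infty$. The use of a smooth local prior is modeled on the van Trees inequality (Gill and Levit, 1995).

**Lemma B.3.2.** *For every valid procedure and every $v$ with $v_*=1$,*

$$v^\top M_\theta(\bar{\mathbf N})v\ \ge\ \frac{c^2}{L^2}+\frac{\delta}{L^2}\,\overline{\Pr}\Bigl\{v^\top M_\theta(\mathbf N)v\le\frac\delta{L^2}\Bigr\}-\frac{A|v|^2}{r^2},$$

*where $A$ depends only on $k,\alpha_a,\alpha_b$.*

*Proof.* Write $h=h_\perp+tv$ with $h_\perp$ orthogonal to $v$. Given $h_\perp$, the largest mean is a constant plus $t$. The density of $t$ is $\pi(t)\propto(r_\perp^2-t^2)_+^4$, where $r_\perp^2=(r^2-|h_\perp|^2)/|v|^2$. Put

$$\kappa(t)=-(\log\pi)''(t)=\frac4{(r_\perp-t)^2}+\frac4{(r_\perp+t)^2}.$$

By scaling, $\int\kappa^2\pi=A/r_\perp^4$. The density of $h_\perp$ is proportional to $(r^2-|h_\perp|^2)_+^{9/2}$, so $\mathrm E\kappa^2\le A|v|^4/r^4$.

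Let $H=v^\top M_\theta(\mathbf N)v$. Whatever the sampling and stopping rules, the posterior density of $t$, given $h_\perp$ and the data, is

$$f(t)\propto\pi(t)\exp(tY-t^2H/2)$$

for a statistic $Y$. Put $\bar\kappa=(\int\kappa^2f)^{1/2}$, so that $\mathrm E\bar\kappa\le A|v|^2/r^2$. Let $e_a,e_b$ be the posterior probabilities of the two errors. We claim that

$$L^2H+\lambda_ae_a+\lambda_be_b\ \ge\ \Lambda+\delta\,\mathbf 1\{L^2H\le\delta\}-AL^2\bar\kappa . \tag{B.7}$$

*Case 1: $L^2\bar\kappa>\delta$.* The right side is negative if $A\ge(\Lambda+\delta)/\delta$.

*Case 2: $L^2\bar\kappa\le\delta$ and $L^2H\le\delta$.* Integration by parts gives $\int f'^2/f=H+\int\kappa f$. Therefore

$$\sup f\le\tfrac12\int|f'|\le\tfrac12\sqrt{H+\bar\kappa}\le\sqrt\delta/L .$$

Thus $e_a+e_b\ge1-\sqrt\delta$, and (B.7) follows from the choice of $\delta$.

*Case 3: $L^2H>\delta$.* Let $q$ be the normal density with variance $1/H$ and the same mean as $f$. The function $(\log(f/q))'$ equals $(\log\pi)'$ plus a constant, and it has mean zero under $f$.

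We use two standard inequalities (Bakry et al., 2014). The Gaussian logarithmic Sobolev inequality gives $D(f\|q)\le(2H)^{-1}\int((\log(f/q))')^2f$. Since $-(\log f)''\ge H$, the Brascamp–Lieb inequality gives $\operatorname{Var}_f\psi\le H^{-1}\int\psi'^2f$ for smooth $\psi$. Together they yield

$$D(f\|q)\le\frac1{2H}\operatorname{Var}_f\bigl((\log\pi)'\bigr)\le\frac{\bar\kappa^2}{2H^2}.$$

By Pinsker's inequality, the total variation distance between $f$ and $q$ is at most $\bar\kappa/(2H)\le L^2\bar\kappa/(2\delta)$. Under $q$, the two error probabilities are $\bar\Phi(u)$ and $\bar\Phi(w)$ with $u+w=L\sqrt H$. Lemma B.3.1 now gives (B.7).

Finally, take expectations in (B.7). Validity gives $\mathrm Ee_a\le\alpha_a$ and $\mathrm Ee_b\le\alpha_b$, and division by $L^2$ completes the proof. ∎

In the next lemma, constants may also depend on the covariance matrices, but not on the means or on $r$. Let $W=\sum_{S\ne\{*\}}N_S$, with mean $\bar W$.

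**Lemma B.3.3.** *For every valid procedure the following hold.*

*(a) There is a design $\mathbf N^+\ge\bar{\mathbf N}$ with $F_\theta(\mathbf N^+)\le\bar R+A/r^2$.*

*(b) With $\mathcal E=\{N_{\{*\}}>\delta\sigma_*^2/(2L^2)\}$,*

$$\bar W+L^{-2}\,\overline{\Pr}(\mathcal E^c)\le A(\bar R_++r^{-2}).$$

*(c) Let $\theta'\in\mathcal A(\theta)$ be untied with all of its gaps greater than $2r$, and let $\bar R'$ be its averaged excess. Put $\epsilon=AL^2(\bar R_++r^{-2})$ and $\epsilon'=AL^2(\bar R'_++r^{-2})$. If $\epsilon,\epsilon'<1$, then*

$$\sum_S\bar N_SD_S(\theta,\theta')\ge(1-\epsilon)\log(1/\epsilon')-\log2 .$$

*Proof.* (a) Add $A/r^2$ replications of the full set to $\bar{\mathbf N}$. For $A$ large enough, this offsets the last term in Lemma B.3.2 for all $v$ at once. So $J_\theta(\mathbf N^+)\ge c^2/L^2$, and (a) follows from (2.2).

(b) Use Lemma B.3.2 with $v=v^\circ$. In this case $\sigma_*^2H=\sum_SN_S\varrho_S^2$. The second inequality in (2.3) gives

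$$a\bar W+\frac{\delta\sigma_*^2}{L^2}\,\overline{\Pr}\{L^2H\le\delta\}\le\bar R+\frac A{r^2}.$$

Also $\sigma_*^2H\le N_{\{*\}}+W$. So $\mathcal E^c$ implies either $L^2H\le\delta$ or $W>\delta\sigma_*^2/(2L^2)$. Markov's inequality finishes (b).

(c) The best system under $\theta'$ differs from the best system $*$ under $\theta$. Hence $N_{\{*\}}$ is part of the count $W$ for $\theta'$. Part (b) at $\theta'$ and Markov's inequality give $\overline{\Pr}_{\theta'}(\mathcal E)\le\epsilon'$. Part (b) at $\theta$ gives $\overline{\Pr}_\theta(\mathcal E)\ge1-\epsilon$.

Adding the same $h$ to both mean vectors does not change $D_S$. By the chain rule for stopped adaptive sampling, the divergence between the two joint laws of $h$ and the data is therefore $\sum_S\bar N_SD_S(\theta,\theta')$. It is at least the divergence between the two laws of $\mathbf 1_{\mathcal E}$ (see Kaufmann et al., 2016, Lemma 1). The latter is at least the stated bound. ∎

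*Proof of Theorem 4.1.1(a).* Let $C_0=\liminf R_L(U)/T$. We may assume $C_0<\infty$, and we pass to a sequence of widths attaining it. Fix $r$ so small that the closed ball of radius $r$ about $\mu$ lies in $U$ and all gaps exceed $2r$.

Let $\eta_L$ be $\mathbf N^+/T$ with its $\{*\}$ coordinate set to zero. Lemma B.3.3(a) gives $\limsup F_\theta(\eta_L)\le C_0$. By (2.3), $C_0\ge0$ and these designs are bounded. By lower semicontinuity, they have a limit point $\eta^r$ in the compact set

$$\{\eta:\ \eta_{\{*\}}=0,\ F_\theta(\eta)\le C_0\}.$$

Fix an untied $\theta'\in\mathcal A(\theta)$ with gaps greater than $2r$. By (4.2), both $\epsilon$ and $\epsilon'$ in Lemma B.3.3(c) are at most $e^{-(1-p-o(1))T}$. Since $D_{\{*\}}(\theta,\theta')=0$, we obtain

$$\sum_S\eta_S^rD_S(\theta,\theta')\ge1-p .$$

Let $\eta$ be a limit point of $\eta^r$ as $r\to0$. It satisfies this inequality for every untied $\theta'\in\mathcal A(\theta)$. Such configurations are dense in $\mathcal A(\theta)$, so by continuity it holds throughout $\mathcal A(\theta)$. Thus $\eta/(1-p)$ is feasible in (2.4), and

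$$C_0\ge F_\theta(\eta)\ge(1-p)C(\theta).\qquad∎$$

*Proof of Theorem 4.1.1(b).* Suppose systems 1 and 2 are among the best at $\theta$. Fix a small $\zeta>0$, and suppose that $R_L(U)\le\zeta/L^2$ for arbitrarily small $L$. Put $r=L/\sqrt\zeta$, and consider

$$\theta_1=(\mu+3re_1,\Sigma),\qquad \theta_2=(\mu+3re_1+6re_2,\Sigma).$$

Both have gaps at least $3r$, and $\theta_2\in\mathcal A(\theta_1)$. For small $L$, both priors are supported in $U$. So $\bar R_++r^{-2}\le2/r^2$ at each configuration.

We have $D_{\{1\}}(\theta_1,\theta_2)=0$ and $D_S(\theta_1,\theta_2)\le Ar^2$ for all $S$. By Lemma B.3.3(b), the left side of Lemma B.3.3(c) is at most $Ar^2\bar W\le A$. Its right side is at least

$$(1-A\zeta)\log\frac1{A\zeta}-\log2 .$$

The constants do not depend on $\zeta$, so this is a contradiction when $\zeta$ is small enough. ∎

## B.4. Evaluation of the Constant

*Proof of Proposition 4.2.1.* We repeatedly use the identity

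$$\min_{\sigma'>0}D\bigl(\mathcal N(0,\sigma^2)\,\|\,\mathcal N(\Delta,\sigma'^2)\bigr)=\tfrac12\log(1+\Delta^2/\sigma^2). \tag{B.8}$$

(a) Let $w_i=\sum_{S\ni i}\eta_S$. For diagonal $\Sigma$, we have $F_\theta(\eta)=\sum_{i\ne*}w_i$. Divergences add across systems. By (B.8), the constraints in (2.4) therefore reduce to $w_i\log(1+\Delta_i^2/\sigma_i^2)\ge2$ for each $i\ne*$.

(b) A replication of $\{*,i\}$ has net cost 1. If $\theta'\in\mathcal A(\theta)$ has $\mu'_i\ge\mu_*$, then $D_{\{*,i\}}(\theta,\theta')\ge\Delta_i^2/(2\tau_i^2)$. Taking $2\tau_i^2/\Delta_i^2$ such replications for each $i$, and using subadditivity, gives the upper bound.

Conversely, the alternative with mean $\mu+\Delta_ie_i$ forces $M_\theta(\eta)_{ii}\ge2/\Delta_i^2$. Let $\Psi=\Sigma-\sigma_*^2v^\circ v^{\circ\top}$ be the conditional covariance given the best system. Since $|S|-\varrho_S^2=\operatorname{tr}(\Sigma_S^{-1}\Psi)$, inequality (2.3) gives

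$$F_\theta(\eta)\ge\operatorname{tr}\bigl(M_\theta(\eta)\Psi\bigr).$$

Under conditional independence, $\Psi$ is diagonal, and the right side is at least $\sum_{i\ne*}2\tau_i^2/\Delta_i^2$.

(c) By subadditivity, it suffices to give, for each $i\ne*$, a design that meets the constraints for those $\theta'\in\mathcal A(\theta)$ with $\mu'_i\ge\mu_*$.

Let $\beta$ be the slope of the regression of system $i$ on system $*$, and let $\beta'$ and $\tau_i'^2$ be the slope and residual variance under $\theta'$. Conditioning on system $*$ gives

$$\begin{aligned}D_{\{*,i\}}(\theta,\theta')&=\frac12\left[\log\frac{\tau_i'^2}{\tau_i^2}+\frac{\tau_i^2+(\mu_i'-\mu_i)^2+(\beta'-\beta)^2\sigma_*^2}{\tau_i'^2}-1\right]\\&\ge\frac12\log\Bigl(1+\frac{\Delta_i^2}{\tau_i^2}\Bigr).\end{aligned}$$

Paired replications therefore give the first entry in (4.3). For $k=2$, equality holds at some $\theta'\in\mathcal A(\theta)$, and $D_{\{i\}}\le D_{\{*,i\}}$. So no feasible design evaluates system $i$ fewer times.

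For the second entry, take $u=2/\log(1+\Delta_i^2/\sigma_i^2)$ replications of $\{i\}$. By (B.8), these meet the constraints on their own. Put $y=\tau_i/\sigma_i$, and add $yu$ replications of $\{*,i\}$. Since $\beta^2\sigma_*^2=(1-y^2)\sigma_i^2$,

$$\sigma_*^2J_\theta(\eta)=yu+\sigma_*^2\min_{t}\left\{\frac{yu(t-\beta)^2}{\tau_i^2}+\frac{ut^2}{\sigma_i^2}\right\}=yu+\frac{(1-y^2)u}{1+y}=u .$$

The design costs $u+2yu$, so its net cost is $2yu$. This is the second entry in (4.3). ∎
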